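# At Most Double

Claude

*Autonomous unpublished manuscript*

## The Size of Economies of Scope in Data

**Abstract**

Firms that hold different covariates on the same individuals predict better when they merge. This paper asks how much better, in the linear model of Colla Rizzi (2025) and without his low-dimensional approximation. There are three answers. (i) The merged dataset is worth less than twice the sum of its parts, for every sample size, covariance matrix and pattern of ownership. The factor two is sharp. (ii) In large samples, a closed-form inequality describes exactly which merger gains are compatible with given stand-alone values. It lowers the factor to $1+1/\sqrt2$ for two firms, and shows that a target of small value $v$ can add about $(v/4)^{1/3}$ to its acquirer, and no more. (iii) With independent covariates, the factor remains finite under every sub-Gaussian prior with an absolutely continuous part, and is infinite under discrete priors.

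A competition authority can therefore bound the statistical efficiencies of a merger without seeing the data. It cannot, however, treat a target's revenue as proportional to its importance.

**JEL Classification:** C11, D83, L40.

**Keywords:** Value of Data, Economies of Scope, Merger Efficiencies, Ridge Regression.

## 1 Introduction

When one digital firm buys another, the parties can argue that their datasets are worth more together. Their opponents can argue that the combination will put the buyer out of reach of rivals. Both arguments concern a magnitude that an authority cannot easily measure, because the datasets have not yet been combined.

Colla Rizzi (2025) identifies the mechanism. A covariate that a firm does not observe is noise in its regression, so acquiring it improves the estimates of all other parameters. He shows that these spillovers accelerate, which he calls the House Party Effect, and that an acquisition is desirable when the gain exceeds the social cost of lost entry. His approximation requires few covariates relative to observations, and in that regime the gain tends to zero. Extrapolated beyond it, his formula lets two nearly worthless datasets combine into a perfect predictor.

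I ask how large the gain can really be, and what can be inferred about it from the accuracy that the parties achieve separately.

First, *a merger less than doubles the value of data.* This holds at every sample size, for any number of firms and any correlation among their covariates. The worst case has as many covariates as observations.

Second, *stand-alone values determine a sharp ceiling on the merged value.* I give a closed-form inequality that holds up to an error of $2/(n-2)$ with $n$ observations. Every gain that it allows is attained as $n$ grows. Two firms that each explain 10% of the variance of the outcome can together explain 22.5%, and no more. Yet a target that explains 0.3% can raise its acquirer from 90% to 100%.

Third, *a bound exists because parameters are continuous.* Any sub-Gaussian prior with an absolutely continuous part gives a finite factor. Under a discrete prior, a small sample can identify a great many parameters, and no bound exists.

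**Related Literature.** Economies of scope in data are derived by Colla Rizzi (2025), assumed by Calzolari, Cheysson, and Rovatti (2025), and estimated by Carballa-Smichowski et al. (2025). Dasaratha, Ortner, and Zhu (2025) study buyers who combine separately trained models. For general signals complementarity has no bound, since two signals can be useless alone and informative together (Börgers, Hernando-Veciana, and Krähmer, 2013). Farrell and Shapiro (1990) and Werden (1996) use pre-merger observables to compute the efficiencies that a merger needs. I use them to bound the efficiencies that it can deliver.

The closest statistical work compares joint regression with regression on one covariate at a time: see Daetwyler, Villanueva, and Woolliams (2008), Zhao and Zhu (2019), and Liu and Dobriban (2020). For independent covariates of equal variance in the high-dimensional limit, the number two can be read off their formulas. What is new here is that nothing is worse, at any sample size or covariance matrix. Ignatiadis and Lolas (2020) and Ruben and Pehlevan (2023) compute limiting risks for given groups of covariates. I instead optimize over all designs compatible with given accuracies. I know of no earlier counterpart to the resulting frontier or to the cube-root law.

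The frontier uses the familiar fixed-point equation for ridge regression (Sollich and Halees, 2002; Dobriban and Wager, 2018). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give non-asymptotic versions. I need one that is uniform over all designs, and prove it as a lemma. On priors, the recovery argument for discrete parameters follows Wu and Verdú (2010). The converse adapts the conditional second-moment method of Reeves, Xu, and Zadik (2019).

## 2 Model Setup

### 2.1 Data-Generating Process

Each individual has $t$ covariates and an outcome

$$y=\beta'x+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \beta\sim\mathcal N(0,I_t),\qquad \varepsilon\sim\mathcal N(0,u).$$

The three variables are independent, and only $\beta$ is shared across individuals. The matrix $\Sigma$ is known and positive definite, and $u=1-\operatorname{tr}\Sigma\ge0$, so $\operatorname{Var}[y]=1$. The noise represents covariates that no party to the merger holds.

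### 2.2 Ownership and Value

There are $m\ge2$ firms, whose covariate sets $\mathcal T_1,\dots,\mathcal T_m$ are nonempty and partition $\{1,\dots,t\}$. All firms see the outcomes $\mathbf y$ of the same $n\ge1$ individuals. Each sees its own covariates for these individuals and for a new one, whose outcome it must predict. The merged firm sees all covariates.

**Definition 1.** The *value* of a firm's data is the maximum of $1-\mathbb E[(y-\hat y)^2]$ over predictors that are linear in $\mathbf y$, with weights depending on the covariates it sees. Write $V_i$ for the value of firm $i$, $W\equiv\sum_iV_i$ for the *stand-alone total*, and $V$ for the *merged value*.

For diagonal $\Sigma$, this is the exact value in Proposition 2 of Colla Rizzi (2025). It depends on the parameters and the noise only through second moments, so it is unchanged if $\varepsilon$ is his sum of omitted covariates.

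A superscript $B$ denotes the *Bayesian value*, in which all predictors are allowed. In the model above, $V^B=V$ and $V_i^B\ge V_i$. The upper bounds of Section 4 also hold for Bayesian values.

## 3 Inference

### 3.1 Independent Covariates

Let $\Sigma=\operatorname{diag}(s_1,\dots,s_t)$, let $X$ be the $n\times t$ training matrix with columns $X_k$, and put $K=XX'+uI_n$. The optimal predictor is $x'X'K^{-1}\mathbf y$, and its value is

$$\mathcal V(s)=\sum_ks_k\tau_k,\qquad \tau_k\equiv\mathbb E[X_k'K^{-1}X_k]=1-\mathbb E\big[(I_t+X'X/u)^{-1}_{kk}\big].$$

For $u=0$, take the limit $u\downarrow0$. The number $\tau_k\in[0,1]$ is the *training information* on parameter $k$. Colla Rizzi writes $\sigma_k^2$ and $\tau_k^2$ for my $s_k$ and $\tau_k$.

The first lemma limits how much one sample can teach.

**Lemma 1 (Information Budget).** $\sum_k\tau_k^2\le n\,\mathcal V(s)$.

The second gives the information that a covariate earns with no help from the others. For $s>0$, define

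$$\phi(s)\equiv\frac1{2n-1}\max_{0\le\tau\le1}\Big[(3n-1)\tau-\frac{\tau^2}{s}\Big].$$

**Lemma 2 (Learning Alone).** *For $0<s<1$, let $\theta(s)\equiv\mathbb E[s\chi_n^2/(s\chi_n^2+1-s)]$. Then*

$$\tau_k\ge\theta(s_k),\qquad \theta(s)\ge\frac{ns}{ns+1+s},\qquad 2\theta(s)>\phi(s).$$

The first two inequalities imply $V-W\le\sum_ks_k(1-\theta(s_k))\le(t+1)/n$ for independent covariates. A substantial gain therefore requires leaving the low-dimensional regime.

**Lemma 3 (Learning Together).** *Let $\nu\equiv n-2\ge1$ and $L\equiv1-\mathcal V(s)$. Define*

$$\Psi(\ell)\equiv\frac u\ell+\sum_k\frac{s_k}{\nu s_k+\ell},$$

*omitting the first term if $u=0$. Then $\tau_k\ge\nu s_k/(\nu s_k+L)$ and $\Psi(L)\le n/\nu$. If $L>0$, then also $\Psi(L)\ge1$.*

The noise that matters is thus the whole prediction error $L$, and not only the omitted variance $u$. A covariate stops acting as noise only to the extent that its parameter has been learned.

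### 3.2 Correlated Covariates

Let $\lambda_1,\dots,\lambda_t$ be the eigenvalues of $\Sigma$. Write $A_{[i]}$ for the $\mathcal T_i\times\mathcal T_i$ block of a matrix $A$, and let $r^i$ be the vector of eigenvalues of

$$M_i\equiv\Sigma_{[i]}^{-1/2}(\Sigma^2)_{[i]}\Sigma_{[i]}^{-1/2}.$$

**Lemma 4 (Correlation).** *We have $V=\mathcal V(\lambda)$, $V_i=\mathcal V(r^i)$ and $\operatorname{tr}M_i<1$. There are weights $\omega_{ij}\ge0$, with $\sum_i\omega_{ij}=1$ and $\sum_j\omega_{ij}\lambda_j=\operatorname{tr}\Sigma_{[i]}$, such that*

$$\sum_kr_k^if(r_k^i)\ge\sum_j\omega_{ij}\lambda_jf(\lambda_j)$$

*whenever $f\ge0$ is concave on $(0,\infty)$ and $sf(s)$ is convex.*

Intuitively, correlation lets a firm use its own covariates as proxies for those of the others. It therefore cannot invalidate the lower bounds on stand-alone values.

## 4 The Value of a Merger

### 4.1 The Factor of Two

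**Proposition 1 (At Most Double).** *For every $n$, $\Sigma$ and partition of the covariates,*

$$V<2W.$$

*No smaller constant has this property.*

Consider $n$ firms, each holding one independent covariate of variance $1/n$. The merged firm solves $n$ equations in $n$ unknowns and predicts perfectly. A separate firm has a signal-to-noise ratio close to one and resolves about half of its uncertainty. With many more observations, the firms would learn their parameters alone. With many fewer, the merged firm would learn too little to remove much noise.

### 4.2 The Merger Frontier

More can be said when the individual $V_i$ are known. For $v_1,\dots,v_m>0$ and $\sum_iv_i\le z\le1$, define

$$G(z;v)\equiv\sum_iv_i(z-v_i)+\sum_{i<j}\frac{v_iv_j(v_i-v_j)^2}{\Big(\sqrt{(1-v_i)(z-v_j)}+\sqrt{(1-v_j)(z-v_i)}\Big)^2}.$$

**Definition 2.** The *merger frontier* $\bar V(v)$ is the largest $z\in[\sum_iv_i,1]$ such that $z-\sum_iv_i\le G(z;v)$.

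It exists because $G$ is continuous and nonnegative.

**Proposition 2 (Merger Frontier).**

*(a) For every $n\ge3$, $\Sigma$ and partition with $V\ge W$,*

$$V-W\le G(V;V_1,\dots,V_m)+\frac2{n-2}.$$

*(b) Let $v_i>0$ and $\sum_iv_i\le1$. For every $z\in[\sum_iv_i,\bar V(v)]$, there are designs with independent covariates and $n\to\infty$ along which $V_i\to v_i$ and $V\to z$.*

By part (a), no larger limit is possible, even with correlated covariates.

The first term of $G$ multiplies each firm's value by the fall in error that the merger brings it. The second is a premium for asymmetry. It vanishes when the firms are equally accurate, in which case, for $w\equiv\sum_iv_i<1$,

$$\bar V(v)=\min\Big\{1,\ \frac{w(1-w/m)}{1-w}\Big\}.\tag{1}$$

### 4.3 Few Firms and Small Targets

**Corollary 1 (Number of Firms).** *Let $c_m\equiv1+\sqrt{1-1/m}$. For $n\ge3$,*

$$V\le c_mW+\frac5{n-2},$$

*and $c_m$ cannot be lowered.*

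In large samples, a merger of two firms thus raises value by at most 71%. Small samples can exceed this figure: $n=t=2$ and $\Sigma=I_2/2$ give $V/W\approx1.86$.

**Corollary 2 (Cube-Root Law).** *Let an incumbent $I$ acquire an entrant $E$. For $n\ge3$,*

$$V-V_I\le\Big(\frac{V_E}4\Big)^{1/3}+3V_E^{2/3}+\frac4{n-2}.$$

*The exponent and the constant of the leading term are sharp when first $n\to\infty$ and then $V_E\to0$.*

In the extreme case, the incumbent has slightly fewer covariates than observations, which makes it very sensitive to omitted variables. The entrant holds exactly the weak covariates that it lacks.

## 5 Limits of the Bound

Throughout this section covariates are independent.

### 5.1 Covariates Used Only in Training

Suppose that only the covariates in a set $\mathcal P$ are observed for the new individual. Each value is then the sum of $s_k\tau_k$ over the firm's covariates in $\mathcal P$. Call the merged value $V_{\mathcal P}$ and the stand-alone total $W_{\mathcal P}$.

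**Proposition 3 (Training-Only Covariates).** *We have $V_{\mathcal P}\le\sqrt{3W_{\mathcal P}}$. No bound $CW_{\mathcal P}^{\,\gamma}$ with $\gamma>1/2$ holds for all designs.*

A covariate used only in training removes noise but earns nothing alone, so stand-alone values miss it.

### 5.2 Other Priors

Let the $\beta_k$ be independent draws from a law $\pi$ with mean zero and variance one. Assume that $\pi$ is sub-Gaussian: $\mathbb E e^{z\beta_k}\le e^{\kappa z^2/2}$ for some $\kappa$ and all $z$. The values of Definition 1 do not change, but Bayesian firms can exploit the shape of $\pi$. Let $C(\pi)$ be the supremum of $V^B/\sum_iV_i^B$ over all sample sizes, variances and partitions.

**Proposition 4 (Continuous and Discrete Parameters).** *If $\pi$ has a nonzero absolutely continuous part, then $C(\pi)<\infty$. If $\pi$ is purely atomic, then $C(\pi)=\infty$.*

The first case includes sparse priors under which a parameter is usually zero and otherwise Gaussian. The bound is uniform in the noise, including $u=0$. I do not determine the sharp constant for non-Gaussian priors, or settle the remaining singular priors.

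## 6 Applications

### 6.1 Screening Efficiency Claims

In the acquisition game of Colla Rizzi (2025, Section 6.1), each firm's profit equals the value of its data. An acquisition is socially desirable if and only if $V-W\ge\xi$, where $\xi$ is the social cost of lost entry. Suppose that all covariates are available for prediction.

By Proposition 1, the acquisition is harmful whenever $\xi$ is at least the parties' combined pre-merger profit. In large samples, Proposition 2 gives the best test based on their accuracies: the efficiency defence must fail if

$$\xi>\bar V(V_I,V_E)-V_I-V_E,$$

and can succeed if the inequality is reversed. For two firms of value $v<1/2$, equation (1) bounds the gain by $2v^2/(1-2v)$.

### 6.2 Notification Thresholds

Small acquisitions often escape review (Wollmann, 2019). In the same game, the entrant earns $V_E$, while the incumbent would pay up to $V-V_I$. By Corollary 2, the ratio of the two can be of order $V_E^{-2/3}$. For example, $\bar V(0.9,\,0.003)=1$, a ratio above thirty. A large acquisition premium is therefore compatible with a purely statistical motive, and a revenue threshold can miss a consequential deal.

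### 6.3 Buying Predictions

With independent covariates, each firm's prediction is linear in its own covariates for the new individual, so the predictions are uncorrelated. A buyer who adds them obtains the value $W$. By Proposition 1, a market for predictions in which no covariate changes hands delivers more than half the value of complete centralization.

## 7 Conclusion

In the Gaussian linear model, economies of scope can nearly double the value of data, but cannot do more. Pre-merger accuracies tell exactly how large they can be in large samples. A claim of larger gains must rest on something outside these assumptions, such as discrete parameters, covariates available only in training, interactions among covariates, or new observations. Bounding the gain when firms also hold different individuals is a natural next step.

## A Proofs

### A.1 Inference

The matrix arguments for Lemmas 1–3 are written for $u>0$ and do not use the normalization of total variance. The case $u=0$ follows by letting $u\downarrow0$.

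Put $\eta\equiv\mathbb E\operatorname{tr}K^{-1}$. Taking the trace of $K^{-1}K$ gives

$$\sum_k\tau_k+u\eta=n.\tag{2}$$

If a *dummy covariate* of variance $s_0\downarrow0$ is added, dominated convergence gives $\tau_0/s_0\to\eta$, and the other $\tau_k$ tend to their original values.

For $Z=s\chi_n^2$ and $c>0$, integration by parts gives

$$\mathbb E\frac Z{Z+c}=s\,\mathbb E\Big[\frac n{Z+c}-\frac{2Z}{(Z+c)^2}\Big].\tag{3}$$

**Proof of Lemma 1 (Information Budget).** Let $F(s)=\mathbb E\log\det(uI+\sum_ks_kg_kg_k')$, with independent $g_k\sim\mathcal N(0,I_n)$. Then $\partial_kF=\tau_k/s_k$.

The function $F$ is symmetric and concave. It is also convex in $(\log s_k)_k$, because by Cauchy–Binet the determinant is a polynomial in $s$ with nonnegative coefficients. The partial derivatives of a symmetric convex function are ordered like its arguments. Hence $s_j\ge s_k$ implies $\tau_j\ge\tau_k$ and $\tau_j/s_j\le\tau_k/s_k$.

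Summing $s_js_k(\tau_j-\tau_k)(\tau_j/s_j-\tau_k/s_k)\le0$ over $j,k$ gives

$$\Big(\sum_ks_k\Big)\sum_k\tau_k^2\le\mathcal V(s)\sum_k\tau_k.$$

Comparison with a dummy covariate gives $\tau_k\le s_k\eta$, so $u\sum_k\tau_k^2\le\mathcal V(s)u\eta$. Add the two inequalities and use (2). ∎

**Proof of Lemma 2 (Learning Alone).** The map $K\mapsto X_k'K^{-1}X_k$ is convex, and

$$\mathbb E[K\mid X_k]=X_kX_k'+\Big(u+\sum_{j\ne k}s_j\Big)I.$$

Jensen's inequality gives the first claim. With $Z=s\chi_n^2$, Cauchy–Schwarz gives $\theta(s)\ge(\mathbb EZ)^2/\mathbb E[Z(Z+1-s)]$, which is the second.

For the third, write $\theta=\theta(s)$ and $Y=Z/(Z+1-s)$. By (3) and strict convexity,

$$\theta=\frac s{1-s}\mathbb E[(1-Y)(n-2Y)]>\frac s{1-s}(1-\theta)(n-2\theta).$$

Equivalently, $1/s>n/\theta+2\theta-n-1$. For $0<\tau\le1$, it follows that

$$\begin{aligned}(4n-2)\theta+\frac{\tau^2}s&>2(2n-1+\tau^2)\theta+\frac{n\tau^2}\theta-(n+1)\tau^2\\&\ge2\tau\sqrt{2n(2n-1+\tau^2)}-(n+1)\tau^2\\&\ge2\tau(2n-1+\tau)-(n+1)\tau^2\\&=(3n-1)\tau+(n-1)\tau(1-\tau).\end{aligned}$$

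The second line is the inequality of arithmetic and geometric means, and the third is Cauchy–Schwarz. Thus $(4n-2)\theta>(3n-1)\tau-\tau^2/s$. This also holds at $\tau=0$, so $2\theta>\phi(s)$. ∎

**Proof of Lemma 3 (Learning Together).**

*Step 1: a scalar inequality.* For $g\sim\mathcal N(0,1)$, $c>0$ and $b=\mathbb E[g^2/(g^2+c)]$,

$$\frac b{1-b}\le\mathbb E\frac1{g^2+c}.\tag{4}$$

This is Birnbaum's (1942) bound on the Mills ratio. To check it, let $x=\sqrt c$ and $J_j=\int_0^\infty z^je^{-xz-z^2/2}dz$. The identity $x/(g^2+x^2)=\int_0^\infty e^{-xz}\cos(gz)\,dz$ shows that the right side of (4) is $J_0/x$, so $1-b=xJ_0$. Integration by parts gives $J_1=1-xJ_0=b$ and $J_2=J_0-xJ_1$. Then $J_1^2\le J_0J_2$ reads $b\le J_0^2$, which is (4).

*Step 2: isolating one covariate.* Rotate the observations so that $X_k=\sqrt Z\,e_1$, with $Z=s_k\chi_n^2$. The other columns keep their law and are independent of $Z$.

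Let $X_-$ be $X$ without its first row and its $k$-th column, and let $\Sigma_-$ be the covariance of the other covariates. Put

$$A=\Sigma_-^{1/2}(I+X_-'X_-/u)^{-1}\Sigma_-^{1/2}.$$

Write the rest of the first row as $\Sigma_-^{1/2}g$, with $g$ standard normal, and let $T=u+Z+g'Ag$. For $R=(I+X'X/u)^{-1}$, the Sherman–Morrison formula gives

$$1-R_{kk}=\frac ZT,\qquad \operatorname{tr}(\Sigma R)=s_kR_{kk}+\operatorname{tr}A-\frac{g'A^2g}T.$$

*Step 3: conditioning on $A$.* Work in an eigenbasis of $A$, with eigenvalues $\alpha_j>0$. With expectations conditional on $A$, define

$$\tau=\mathbb E\frac ZT,\quad h=\mathbb E\frac1T,\quad b_j=\mathbb E\frac{\alpha_jg_j^2}T,\quad \Lambda=u+\sum_j\alpha_j(1-b_j).$$

Step 2 shows that $\mathbb E\tau=\tau_k$ and $\mathbb E\Lambda\le u+\mathbb E\operatorname{tr}(\Sigma R)=L$.

Apply (4) to $g_j$ with the other variables fixed, and average using the convexity of $b/(1-b)$. This gives $b_j\le\alpha_j(1-b_j)h$. Therefore

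$$h\Lambda\ge uh+\sum_jb_j=1-\tau.$$

By (3) and $Z\le T$, we also have $\tau\ge\nu s_kh$. Hence $\tau\ge\nu s_k/(\nu s_k+\Lambda)$, and Jensen's inequality gives the bound on $\tau_k$.

*Step 4: summing.* The bound for a dummy covariate gives $\eta\ge\nu/L$. Substituting both bounds in (2) gives $\nu\Psi(L)\le n$. Substituting the bound on $\tau_k$ in $L=u+\sum_ks_k(1-\tau_k)$ gives $L\le L\Psi(L)$. ∎

**Proof of Lemma 4 (Correlation).** The prior is rotation invariant. Hence $V=\mathcal V(\lambda)$, and we may rotate within each firm to make every $\Sigma_{[i]}$ diagonal.

Let $\zeta=\Sigma_{[i]}^{-1/2}x_{\mathcal T_i}$. Projecting $x$ on $\zeta$ gives $y=\gamma'\zeta+e$, where $\gamma$ is a linear function of $\beta$ with covariance $M_i$. Conditional on firm $i$'s covariates, the residuals $e$ of different individuals are uncorrelated with each other and with $\gamma$. Their variance is $1-\operatorname{tr}M_i$, which is positive because $\Sigma$ is positive definite and the firm lacks some covariate. Values depend only on these conditional second moments, so diagonalizing $M_i$ gives $V_i=\mathcal V(r^i)$.

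Write $\Sigma=U\operatorname{diag}(\lambda)U'$ with $U$ orthogonal, and set $\omega_{ij}=\sum_{k\in\mathcal T_i}U_{kj}^2$. The diagonal entries of $M_i$ are $\rho_k=(\Sigma^2)_{kk}/\Sigma_{kk}\ge\Sigma_{kk}$. Each $\rho_k$ is the average of the $\lambda_j$ with weights $U_{kj}^2\lambda_j/\Sigma_{kk}$. Thus

$$\sum_kr_k^if(r_k^i)\ge\sum_{k\in\mathcal T_i}\rho_kf(\rho_k)\ge\sum_{k\in\mathcal T_i}\Sigma_{kk}f(\rho_k)\ge\sum_j\omega_{ij}\lambda_jf(\lambda_j).$$

The first inequality holds because eigenvalues majorize diagonal entries and $sf(s)$ is convex. The second uses $f\ge0$, and the third uses concavity. ∎

### A.2 The Value of a Merger

**Proof of Proposition 1 (At Most Double).** The function $\phi$ is nonnegative and continuously differentiable. It is linear for $s\le2/(3n-1)$ and equals $(3n-1-1/s)/(2n-1)$ thereafter, so it is concave. The function $s\phi(s)$ is a maximum of affine functions, so it is convex. Lemmas 2 and 4 therefore give

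$$2W>\sum_i\sum_kr_k^i\phi(r_k^i)\ge\sum_j\lambda_j\phi(\lambda_j).$$

In the maximum defining $\phi(\lambda_j)$, insert the merged firm's training information $\tau_j$. By Lemma 1,

$$\sum_j\lambda_j\phi(\lambda_j)\ge\frac{(3n-1)V-\sum_j\tau_j^2}{2n-1}\ge V.$$

For sharpness, $m=t=n$ and $\Sigma=I_n/n$ give $V=1$ and $W=\theta(1/n)\to1/2$. ∎

The frontier comes from a problem of allocating variance among firms. Fix $v_i>0$ and $w=\sum_iv_i\le z\le1$. Write

$$\ell=1-z,\quad \ell_i=1-v_i,\quad \Delta_i=z-v_i>0,\quad D=\ell+\sum_iv_i\Delta_i\in(0,1].$$

For real $S$ with $\ell S+v_i\Delta_i>0$, define

$$d_i(S)=\frac{S(S-v_i)}{\ell S+v_i\Delta_i}.$$

**Lemma 5 (Allocation of Variance).** *Each $d_i$ is convex, and*

$$\min_{\sum_iS_i=1}\sum_id_i(S_i)=1+\frac{z-w-G(z;v)}D.$$

*Proof.* Let $P=\sum_iv_i\ell_i$ and $P_0=\sum_iv_i\Delta_i=P-w\ell$.

Suppose $\ell>0$ and put $D_i=\ell S_i+v_i\Delta_i$. The constraint is $\sum_iD_i=D$, and

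$$\ell^2d_i=D_i-v_i(\Delta_i+\ell_i)+\frac{v_i^2\ell_i\Delta_i}{D_i}.$$

This is convex. By Cauchy–Schwarz, the minimum of $\ell^2(\sum_id_i-1)$ is $z\ell-P+H^2/D$, where $H=\sum_iv_i\sqrt{\ell_i\Delta_i}$. It is attained when $D_i\propto v_i\sqrt{\ell_i\Delta_i}$. Expanding,

$$(P-z\ell)D=PP_0+\ell^2(P_0+w-z).$$

Lagrange's identity and $\ell_i\Delta_j-\ell_j\Delta_i=\ell(v_i-v_j)$ give

$$PP_0-H^2=\sum_{i<j}v_iv_j\Big(\sqrt{\ell_i\Delta_j}-\sqrt{\ell_j\Delta_i}\Big)^2=\ell^2(G-P_0).$$

These two identities yield the claim.

If $\ell=0$, then $D=P$ and $d_i(S)=[(S-v_i/2)^2-v_i^2/4]/(v_i\ell_i)$. The minimum is $(1-w/2)^2/P-\frac14\sum_iv_i/\ell_i$. The claim follows because $G(1;v)=P+\frac14\big(P\sum_iv_i/\ell_i-w^2\big)$. ∎

**Proof of Proposition 2 (Merger Frontier).**

*Part (a).* Use the notation above with $v_i=V_i$ and $z=V$. Let the measure $\mu_i$ put mass $\omega_{ij}\lambda_j$ at $a=\nu\lambda_j$ for each $j$. Add mass $u$ at $a=0$ to $\mu_1$. The total masses $S_i$ are positive and sum to one.

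Apply Lemma 3 to each firm, followed by Lemma 4 with $f(s)=\nu s/(\nu s+\ell_i)$. Then apply Lemma 3 to the merged firm. We obtain

$$\int\frac a{a+\ell_i}\,d\mu_i\le v_i,\qquad \sum_i\int\frac{d\mu_i}{a+\ell}\le1+\frac2\nu.\tag{5}$$

With $q=a/(a+\ell_i)$, we have $1/(a+\ell)=(1-q)/(\ell+q\Delta_i)$. This is decreasing and convex in $q$ wherever its denominator is positive. By Jensen's inequality and the first part of (5), $\int d\mu_i/(a+\ell)\ge d_i(S_i)$. Lemma 5 now gives

$$V-W\le G+\frac{2D}\nu,\tag{6}$$

and $D\le1$.

The argument also covers Bayesian firms. The function $v\mapsto\int a/(a+1-v)\,d\mu_i-v$ is convex, and is nonpositive both at $V_i$ and as $v\uparrow1$. Hence (5) remains true with $v_i=V_i^B$.

*Part (b), Step 1: a family of designs.* For $z=w$, give each firm one covariate of variance $v_i$. Now suppose $w<z$.

Choose $S_i>v_i$ with $u=1-\sum_iS_i\ge0$, and set $a_i=v_i(1-v_i)/(S_i-v_i)$. Give firm $i$ exactly $\lceil nS_i/a_i\rceil$ independent covariates of equal variance, with total variance $S_i$. The merged firm's function $\Psi$ converges on $(0,\infty)$ to the strictly decreasing function

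$$\Psi_S(x)=\frac ux+\sum_i\frac{S_i}{a_i+x}.$$

Let $L(S)=\inf\{x>0:\Psi_S(x)\le1\}$. For $x>L(S)$, eventually $\Psi(x)<1$. For $0<x<L(S)$, eventually $\Psi(x)>n/\nu$. Lemma 3 therefore gives $1-V\to L(S)$. The same comparison shows that $L(S)$ is continuous in $S$.

For firm $i$ alone, the limiting equation is $(1-S_i)/x+S_i/(a_i+x)=1$. Its solution is $1-v_i$, so $V_i\to v_i$.

Finally, $1-L(S)\le\sum_iS_i$, which tends to $w$ as $S\to v$. By the intermediate value theorem, it suffices to find one $S$ with $1-L(S)\ge\bar V(v)$.

*Step 2: reaching the frontier.* Define $\ell$ and $d_i$ at the point $\bar V(v)$. When $\sum_iS_i=1$, direct substitution gives $\Psi_S(\ell)=\sum_id_i(S_i)$. We need this sum to be at most one. Minimize it over the simplex $\{S_i\ge v_i,\ \sum_iS_i=1\}$.

If a minimizer is interior, convexity makes it a minimizer in Lemma 5. The sum is then at most one, by the definition of $\bar V$.

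Otherwise $S_i=v_i$ for some $i$. Optimality requires $d_j'(S_j)\le d_i'(v_i)=1/\ell_i$ whenever $S_j>v_j$. Convexity and $d_j(v_j)=0$ give $\sum_jd_j(S_j)\le(1-w)/\ell_i<1$. A nearby interior point then has the required property. ∎

**Proof of Corollary 1 (Number of Firms).** Write $c=c_m$, so that $c^2-2c+1/m=0$. We may assume $V>cW$, and hence $W<1/c$.

Since $\ell_i\ge\Delta_i$, the coefficient of $(V_i-V_j)^2$ in $G$ is at most $V_iV_j/(4\Delta_i\Delta_j)$. For fixed $i$, these bounds sum over $j\ne i$ to at most $1/4$, because $\Delta_j\ge V_i$ and $\sum_{j\ne i}V_j\le\Delta_i$. Using $(V_i-V_j)^2\le2(V_i-W/m)^2+2(V_j-W/m)^2$, we get

$$G\le VW-\sum_iV_i^2+\frac12\sum_i(V_i-W/m)^2\le VW-\frac{W^2}m.$$

Thus $V(1-W)\le W(1-W/m)+2/\nu$. For $W\le1/c$, we have $1-W/m\le c(1-W)$ and $1/(1-W)\le1+\sqrt2$. The bound follows.

For sharpness, take $v_i=1/(mc)$ in (1), which gives $\bar V=1$. ∎

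**Proof of Corollary 2 (Cube-Root Law).** If $V<W$, then $V-V_I<V_E$. If $V_I<V_E$, Proposition 1 gives $V-V_I<3V_E$. The bound holds in both cases.

Otherwise $0\le V_I-V_E\le\Delta_E$, so the asymmetry term of $G$ is at most $V_E/(4\Delta_I)$. Also $V_E\le\Delta_I\le\ell_I$, so $D\le\ell_I+V_E\le2\ell_I$. Inequality (6) gives

$$\ell_I\Big(\Delta_I-\frac4\nu\Big)\le2V_E+\frac{V_E}{4\Delta_I}.$$

Put $x=\Delta_I-4/\nu$ and $b=(V_E/4)^{1/3}$, and assume $x>0$. Then $x^3\le b^3(1+8x)\le9b^3$. Hence

$$x\le b\Big(1+\frac83x\Big)\le b+\frac83\,9^{1/3}b^2\le b+3V_E^{2/3}.$$

For sharpness, fix $k>1$ and take $v_I=1-\delta$ and $v_E=4k\delta^3$. Then

$$G(1;v)-(1-v_I-v_E)=(k-1)\delta^2+O(\delta^3).$$

For small $\delta$ this is positive, so $\bar V(v)=1$. By Proposition 2(b), the incumbent can gain $\delta=(v_E/4k)^{1/3}$. ∎

### A.3 Limits of the Bound

**Proof of Proposition 3 (Training-Only Covariates).** Lemma 2 gives $W_{\mathcal P}\ge\sum_{k\in\mathcal P}s_k\theta(s_k)$. By Cauchy–Schwarz and Lemmas 1 and 2,

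$$V_{\mathcal P}^2\le W_{\mathcal P}\sum_k\frac{s_k\tau_k^2}{\theta(s_k)}\le W_{\mathcal P}\sum_k\tau_k^2\Big(2s_k+\frac1n\Big)\le3W_{\mathcal P}.$$

For the exponent, take $n=t=m=2$, variances $(\delta,1-\delta)$ and $\mathcal P=\{1\}$. Then $V_{\mathcal P}=\delta$ and $W_{\mathcal P}\le2\delta^2/(1-\delta)$. ∎

Proposition 4 rests on showing that no predictor extracts much from weak covariates. Below, $C$ denotes constants that depend only on $\pi$.

**Lemma 6 (Weak Covariates).** *If $\pi$ has a nonzero absolutely continuous part, there is $c_0\in(0,1]$ such that $\max_kns_k\le c_0$ implies $V^B\le CnQ$, where $Q\equiv\sum_ks_k^2$.*

*Proof.* We may assume $u>0$. To cover $u=0$, add independent Brownian noise to the outcomes, rescale, and let its variance decrease to zero. The posterior means converge in $L^2$ by martingale convergence.

Put $N=2n$. No constant $C$ will depend on $c_0$, which is chosen small at the end. Let $\tilde\beta$ be an independent copy of $\beta$, with expectation $\tilde{\mathbb E}$.

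*Step 1: typical parameters.* The maximal function $\sup_{h>0}\pi([b-h,b+h])/h$ is finite for Lebesgue-almost every $b$. It is therefore at most some $M$ on a Borel set $F$ with $p\equiv\pi(F)>0$. For $b\in F$, the variable $|b-\tilde\beta_k|$ stochastically dominates the uniform law on $[0,1/M]$. Hence, for some $\alpha\in(0,1]$ and all $\gamma\ge0$,

$$\tilde{\mathbb E}e^{-\gamma(b-\tilde\beta_k)^2}\le\int_0^1e^{-\gamma z^2/M^2}dz\le(1+\gamma)^{-\alpha}.\tag{7}$$

Such an $\alpha$ exists because minus the logarithm of the integral, divided by $\log(1+\gamma)$, is positive and continuous, with positive limits at $0$ and $\infty$.

Let $r=u+\sum_ks_k\beta_k^2$, and define the event

$$\mathcal G=\Big\{|r-1|\le\tfrac12,\quad u+\sum_ks_k\mathbf 1(\beta_k\in F)\ge\tfrac p2\Big\}.$$

By Chebyshev's inequality, $\delta\equiv\Pr(\mathcal G^c)\le CQ$. Since $Q\le c_0$, we may assume $\delta\le1/2$. On $\mathcal G$ we have $\log r\ge(r-1)-(r-1)^2$. Moreover, $\mathbb E(r-1)^2\le CQ$, and Cauchy–Schwarz gives $|\mathbb E[r-1;\mathcal G]|=|\mathbb E[r-1;\mathcal G^c]|\le CQ$. Therefore

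$$\mathbb E[\log r\mid\mathcal G]\ge-CQ.\tag{8}$$

Fix $\beta\in\mathcal G$. Set $\rho=2u+\sum_ks_k(\beta_k-\tilde\beta_k)^2$ and $\bar s=\alpha p/(4N)$. For small $c_0$, every $s_k\le\bar s$, so $\log(1+\gamma s_k)\ge(s_k/\bar s)\log(1+\gamma\bar s)$. Also $2\gamma u\ge\alpha(u/\bar s)\log(1+\gamma\bar s)$. With (7), these give $\tilde{\mathbb E}e^{-\gamma\rho}\le(1+\gamma\bar s)^{-2N}$. Integrating against $\gamma^{N-1}/\Gamma(N)$,

$$\tilde{\mathbb E}\rho^{-N}\le\bar s^{-N}\frac{\Gamma(N)}{\Gamma(2N)}\le\Big(\frac4{\alpha p}\Big)^N.\tag{9}$$

*Step 2: the entropy of the outcomes.* Take $N$ observations and condition on $\mathcal G$. Let $\mathcal H$ be the differential entropy of $\mathbf y$ given $X$. The conditional density of $\mathbf y$ is at most $(1-\delta)^{-1}\tilde{\mathbb E}\varphi_u(\mathbf y-X\tilde\beta)$, where $\varphi_u$ is the $\mathcal N(0,uI_N)$ density.

Define

$$q=\sum_ks_k\beta_k\tilde\beta_k,\qquad v=u+\sum_ks_k\tilde\beta_k^2-\frac{q^2}r>0,\qquad Z=\frac{\|\mathbf y\|^2}r.$$

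Then $Z\sim\chi_N^2$ is independent of $\beta$, and $\rho-v=r(1-q/r)^2$. Given $(\beta,\tilde\beta,\mathbf y)$, the sum of $X\tilde\beta$ and fresh noise of variance $u$ has law $\mathcal N(q\mathbf y/r,\,vI_N)$. Evaluating its density at $\mathbf y$,

$$\mathbb E[\varphi_u(\mathbf y-X\tilde\beta)\mid\beta,\tilde\beta,\mathbf y]=\varphi_r(\mathbf y)\,\mathcal R,\qquad \mathcal R\equiv\Big(\frac rv\Big)^{N/2}\exp\Big(Z-\frac{\rho Z}{2v}\Big).$$

Let $h_0$ be the entropy of a standard normal variable. Jensen's inequality over $X$ given $(\beta,\mathbf y)$, together with (8), yields

$$\mathcal H\ge Nh_0-CNQ-\mathbb E\big[\log\tilde{\mathbb E}\mathcal R\mid\mathcal G\big].\tag{10}$$

*Step 3: bounding the last term.* Fix $\beta\in\mathcal G$. The variable $q$ is sub-Gaussian with variance proxy

$$Q_\beta=\kappa\sum_ks_k^2\beta_k^2\le\frac{3\kappa c_0}N.$$

Split $\tilde{\mathbb E}\mathcal R=A_1+A_2$ according to whether $q\le r/2$ or $q>r/2$.

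On the first event, $\mathbb E_Z\mathcal R=(1-q/r)^{-N}$. Use $-\log(1-x)\le x+x^2$ for $x\le1/2$, then Cauchy–Schwarz and $r\ge1/2$. For small $c_0$,

$$\mathbb E_ZA_1\le\big(\tilde{\mathbb E}e^{2Nq/r}\big)^{1/2}\big(\tilde{\mathbb E}e^{8Nq^2}\big)^{1/2}\le\frac{e^{4N^2Q_\beta}}{(1-16NQ_\beta)^{1/4}}\le e^{CN^2Q_\beta}.$$

The second event has probability at most $e^{-1/(32Q_\beta)}$, read as zero if $Q_\beta=0$. Maximizing over $v$ gives $\mathcal R\le e^Z\big(rN/(\rho Z)\big)^{N/2}$. By Cauchy–Schwarz and (9),

$$A_2\le C^Ne^Z(N/Z)^{N/2}e^{-1/(64Q_\beta)}.$$

By Stirling's formula,

$$\mathbb E\big[e^{Z/4}(N/Z)^{N/8}\big]=2^{N/4}N^{N/8}\frac{\Gamma(3N/8)}{\Gamma(N/2)}\le C^N.$$

Since $NQ_\beta\le3\kappa c_0$, a small enough $c_0$ gives

$$\mathbb E_ZA_2^{1/4}\le C^Ne^{-1/(256Q_\beta)}\le e^{-1/(512Q_\beta)}\le512Q_\beta.$$

Combining the two estimates by Jensen's inequality,

$$\mathbb E_Z\log(A_1+A_2)\le4\log\Big((\mathbb E_ZA_1)^{1/4}+\mathbb E_ZA_2^{1/4}\Big)\le CN^2Q_\beta.$$

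As $\mathbb E[Q_\beta\mid\mathcal G]\le2\kappa Q$, inequality (10) becomes $\mathcal H\ge Nh_0-CN^2Q$.

*Step 4: from entropy to value.* Predict each of the first $n$ outcomes by zero. Predict each of the last $n$ by the Bayes predictor trained on the first $n$. Conditional on $\mathcal G$, the mean squared errors are at most $1/(1-\delta)$ and $(1-V^B)/(1-\delta)$, respectively. The chain rule and the maximal entropy of the normal law give

$$\mathcal H\le Nh_0-\frac N2\log(1-\delta)+\frac n2\log(1-V^B)\le Nh_0+CNQ-\frac n2V^B.$$

Comparison with Step 3 gives $V^B\le CnQ$. ∎

**Proof of Proposition 4 (Continuous and Discrete Parameters).**

*Absolutely continuous part.* By Lemma 2,

$$\sum_iV_i^B\ge W\ge\frac13\sum_ks_k\min\{1,ns_k\}.$$

Call a covariate strong if $ns_k>c_0/2$ and weak otherwise. The strong covariates have total variance $S\le6W/c_0$. If $S\ge1/2$, then $V^B\le1\le12W/c_0$.

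Otherwise, reveal the parameters of the strong covariates to the merged firm and subtract their contribution. The remaining problem has total variance $1-S>1/2$, and after rescaling it satisfies the hypothesis of Lemma 6. Thus

$$V^B\le S+Cn\sum_{k\text{ weak}}s_k^2\le C'W,$$

where $C'$ depends only on $\pi$.

*Purely atomic prior.* Let $m=t$, $s_k=1/t$ and $n=1$. The vector $\beta$ lies in a countable set, on which the map $b\mapsto Xb$ is almost surely injective. Hence $V^B=1$.

Reveal all other parameters to firm $k$, which can only raise its value. It then observes $\beta_k$ in Gaussian noise, with signal-to-noise ratio $\gamma_t=\chi_1^2/\sum_{j\ne k}\beta_j^2$. This ratio is independent of $\beta_k$ and tends to zero in probability as $t\to\infty$.

Let $\operatorname{mmse}(\gamma)$ be the minimum mean squared error for $\beta_k$ at ratio $\gamma$. For a prior with all moments finite, it tends to the prior variance as $\gamma\downarrow0$ (Guo et al., 2011). By symmetry and bounded convergence,

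$$\sum_iV_i^B\le\mathbb E[1-\operatorname{mmse}(\gamma_t)]\to0.$$

Hence $C(\pi)=\infty$. ∎
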